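# A Short Proof of the Value-Gap Bound for Preference Aided Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation from demonstrations of mixed quality can be improved by giving more weight to preferred trajectories. The main theorem of Cao et al. (2024) bounds how far the resulting policy can fall below the best demonstrator. Its proof rests on an exact decomposition of the reweighted data that involves three auxiliary distributions. We replace the decomposition by one observation: the reweighted state-action distribution dominates a multiple of the best demonstrator's empirical distribution. The full theorem then follows in three short displays, using only the triangle inequality and the fact that the weights sum to one. Small changes to the same argument halve the bound, divide its quality term by the number of trajectories from the best demonstrator, and make its exponentially growing consistency term bounded.

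## 1. Introduction

Imitation learning fits a policy to recorded behavior. When the recordings come from demonstrators of unequal skill, a learner that treats them alike inherits the mistakes of the weaker ones. Preference Aided Imitation Learning (PAIL), due to Cao et al. (2024), scores trajectories with a reward learned from pairwise comparisons. It turns the scores into softmax weights and imitates the weighted data.

The guarantee for PAIL is Theorem 4.3 of that paper. Besides the usual estimation and optimization errors, it contains a *quality error*, caused by weight on the weaker demonstrators, and a *consistency error*, caused by unequal weights on the best demonstrator's trajectories. The original proof first separates these two effects in an exact identity and then estimates each part. Deriving the identity is the largest part of the work.

In this paper, we show that no such identity is needed. Lower the weight of each of the best demonstrator's trajectories to the smallest weight among them, and discard all other trajectories. What remains is a multiple $c$ of that demonstrator's empirical distribution. What was removed is nonnegative and has mass $1-c$, and nothing else about it matters. Both error terms appear when $1-c$ is bounded by adding up the weights.

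This proves the original theorem, with its hypotheses and constants, without relying on any cited result (Theorem 4.2). It also yields a stronger bound (Corollary 4.3).

## 2. Related Work

**Imitation from imperfect data.** Wu et al. (2019) model imperfect demonstrations as a mixture of optimal and non-optimal state-action distributions. Cao et al. (2024) is the closest work: the theorem studied here is theirs, and their Appendix B.2 is the only earlier proof of it known to us. Saha & Das (2026) use the same softmax weights, but their Proposition 1 bounds the sensitivity of the discriminator loss to errors in the scores. Pan et al. (2026) prove conditional recovery results in a different model of demonstrator expertise. We keep the setting of Cao et al. and simplify its analysis.

**Distribution matching.** Approximate $\ell_1$ matching gives a value gap controlled by twice the estimation error plus the optimization error. This is Lemma 1 of Xu et al. (2023), who point to earlier versions by Syed & Schapire (2007) and Rajaraman et al. (2020). The same triangle inequality underlies minimum distance estimation (Donoho & Liu, 1988). Our proof shares this step with that of Cao et al., and we write it out.

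**Minorization.** Splitting off a multiple of one distribution from another is Doeblin's classical device for Markov chains; see Levin & Peres (2017). Our $1-c$ is the separation distance (Aldous & Diaconis, 1987) of the weights from the uniform distribution on the best demonstrator's trajectories. It is well known that separation bounds total variation. One can also read $1-c$ as a contamination level in the sense of Huber (1964). Bounding a softmax weight by its ratio to another weight is standard as well (e.g., Rastegar, 2026, Lemma 4.1). Our contribution is to use these ideas to remove the decomposition from the PAIL analysis. Appendix A compares the two proofs.

## 3. Preliminaries

**Markov Decision Process.** Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, reward $r:\mathcal S\times\mathcal A\to[0,1]$, discount $\gamma\in[0,1)$ and policy space $\Pi$. A policy $\pi$ has value and state-action distribution

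$$
V^\pi=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}_\pi\big[(s_t,a_t)\in\cdot\,\big].
$$

Write $\langle\nu,r\rangle$ for the integral of $r$ against $\nu$. Exchanging the sum and the expectation gives

$$
(1-\gamma)V^\pi=\langle d^\pi,r\rangle. \tag{1}
$$

On a discrete space, $\|\nu\|_1=\sum_{s,a}|\nu(s,a)|$. On a general space, $\|\nu\|_1$ is the total mass of $|\nu|$. In either case, the norm of a nonnegative measure equals its mass.

**Demonstrations.** A trajectory $\tau=\{(s_t^\tau,a_t^\tau)\}_{t\ge0}$ and a nonempty finite dataset $\mathcal D$ define the probability distributions

$$
d^\tau=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb I\big[(s_t^\tau,a_t^\tau)\in\cdot\,\big],\qquad
d^{\mathcal D}=\frac1{|\mathcal D|}\sum_{\tau\in\mathcal D}d^\tau .
$$

Repeated trajectories count as separate entries. The demonstrations $\mathcal D^d$ are sampled by policies in $\Pi$, and $\pi^h$ is one of highest value among these policies. Let $\mathcal D^h$ consist of the trajectories sampled by $\pi^h$, and let $\mathcal D^l=\mathcal D^d\setminus\mathcal D^h$.

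**Preference weights.** Each $\tau\in\mathcal D^d$ has a real score $r^p_\varphi(\tau)$, its return under the learned preference reward. For $\beta>0$, the PAIL weights and the reweighted distribution are

$$
\tilde\rho(\tau)=\frac{\exp\big(r^p_\varphi(\tau)/\beta\big)}{\sum_{\tau'\in\mathcal D^d}\exp\big(r^p_\varphi(\tau')/\beta\big)},\qquad
\mu=\sum_{\tau\in\mathcal D^d}\tilde\rho(\tau)\,d^\tau. \tag{2}
$$

Cao et al. denote these by $\tilde\rho_\varphi$ and $d^{\mathcal D^d}_{\tilde\rho_\varphi}$. Let $\tau^h_{\max}$ and $\tau^h_{\min}$ have the highest and lowest scores in $\mathcal D^h$, and let $\tau^l_{\max}$ have the highest score in $\mathcal D^l$. Define the margin and the spread by

$$
\Delta=r^p_\varphi(\tau^h_{\max})-r^p_\varphi(\tau^l_{\max}),\qquad
\delta=r^p_\varphi(\tau^h_{\max})-r^p_\varphi(\tau^h_{\min})\ge0. \tag{3}
$$

The margin may have either sign. If $\mathcal D^l$ is empty, read $e^{-\Delta/\beta}$ as $0$.

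## 4. Method

Section 4.1 introduces the one auxiliary quantity in the argument. Section 4.2 states the theorem, and Section 4.3 strengthens it. Complete proofs are in Appendix B.

### 4.1. The Uniform Part of the Reweighted Demonstrations

Ideal weights would be uniform on $\mathcal D^h$ and zero elsewhere. We measure how much of this ideal the actual weights contain.

**Definition 4.1.** The *uniform mass* of the weights is $c=|\mathcal D^h|\,\tilde\rho(\tau^h_{\min})$.

Every trajectory in $\mathcal D^h$ has weight at least $c/|\mathcal D^h|$. Therefore

$$
0<c\le1\qquad\text{and}\qquad \mu\ge c\,d^{\mathcal D^h}. \tag{4}
$$

The leftover mass $1-c$ includes both the weight on $\mathcal D^l$ and the surplus weight within $\mathcal D^h$, so the two can be handled together.

### 4.2. The Value Gap under Reweighting

**Theorem 4.2** (Cao et al., 2024, Theorem 4.3). *Suppose that*

$$
\|d^{\pi^h}-d^{\mathcal D^h}\|_1\le\epsilon_{\rm EST},\qquad
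\|d^{\hat\pi}-\mu\|_1\le\inf_{\pi\in\Pi}\|d^\pi-\mu\|_1+\epsilon_{\rm OPT}. \tag{5}
$$

*Then the policy $\hat\pi$ satisfies*

$$
V^{\pi^h}-V^{\hat\pi}\le
\underbrace{\frac{4|\mathcal D^l|}{1-\gamma}\,e^{-\Delta/\beta}}_{\text{quality error}}
+\underbrace{\frac{4}{1-\gamma}\big(e^{\delta/\beta}-1\big)}_{\text{consistency error}}
+\frac{2\epsilon_{\rm EST}+\epsilon_{\rm OPT}}{1-\gamma}. \tag{6}
$$

The proof has three steps. By (4), $\mu$ lies within $2(1-c)+\epsilon_{\rm EST}$ of $d^{\pi^h}$. Summing the weights gives $1-c\le|\mathcal D^l|e^{-\Delta/\beta}+e^{\delta/\beta}-1$. Finally, matching $\mu$ at most doubles the distance to $d^{\pi^h}$, up to $\epsilon_{\rm OPT}$.

### 4.3. A Sharper Bound

Centering the reward and summing the weights more carefully improves every term. This refinement is not needed for Theorem 4.2.

**Corollary 4.3.** *Under (5),*

$$
V^{\pi^h}-V^{\hat\pi}\le
\frac{2}{1-\gamma}\,\frac{|\mathcal D^l|}{|\mathcal D^h|}\,e^{-\Delta/\beta}
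+\frac{2}{1-\gamma}\big(1-e^{-\delta/\beta}\big)
+\frac{2\epsilon_{\rm EST}+\epsilon_{\rm OPT}}{2(1-\gamma)}. \tag{7}
$$

Since $1-e^{-t}\le e^t-1$, each term of (7) is at most half of its counterpart in (6). The quality term now depends on the ratio of the two dataset sizes, so duplicating the data leaves it unchanged. The consistency term is at most $2\min\{1,\delta/\beta\}/(1-\gamma)$.

## 5. Discussion and Future Work

The PAIL guarantee follows from the domination (4) and an estimate of the single number $c$. The softmax form enters only through two ratios of weights. The optimality of $\pi^h$ is never used, so the same bounds hold with any other demonstrator in its place, after redefining $\mathcal D^h$, $\mathcal D^l$ and $\epsilon_{\rm EST}$ accordingly.

Like the original theorem, these results take the scores as given and compare the learner with a demonstrator. It remains to bound $1-c$ in terms of the number of preference queries, and to determine when the augmentation stage of PAIL provably improves on the initial demonstrations.

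## A. Contributions over Existing Work

The table aligns Appendix B.2 of Cao et al. (2024) with Appendix B.1 below. Equation numbers in the middle column are theirs.

| Task | Cao et al. (2024) | This paper |
|---|---|---|
| Compare $\mu$ with $d^{\pi^h}$ | Exact decomposition (16)–(26), then its estimate (32)–(34) | Nonnegativity of $\mu-c\,d^{\mathcal D^h}$, giving (8) |
| Bring in the scores | Separate estimates for two ratios of exponential sums, (35)–(39) | The weights sum to one, giving (9) |
| Pass to policy values | Triangle inequality, (27)–(31) | The same argument, (10) |
| Auxiliary objects | Distributions $d_1,d_2,d_3$ and scalars $Z^l,Z^h,w^h_{\max}$ | The scalar $c$ |

The main saving is in the first row. The original argument renormalizes the weights on $\mathcal D^l$, the weights on $\mathcal D^h$, and the deficits from the *largest* weight in $\mathcal D^h$. It then tracks the resulting signed corrections. Measuring from the *smallest* weight leaves one nonnegative remainder, whose norm is just its mass.

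This also avoids a degenerate case. The normalizer of $d_3$ vanishes whenever the weights on $\mathcal D^h$ are equal, for instance when $|\mathcal D^h|=1$. The proof below never normalizes the remainder.

## B. Proof

### B.1. Proof of Theorem 4.2

*Proof.* Let $c=|\mathcal D^h|\,\tilde\rho(\tau^h_{\min})\le1$. Every weight in $\mathcal D^h$ is at least $c/|\mathcal D^h|$, so $\mu-c\,d^{\mathcal D^h}$ is nonnegative and has mass $1-c$. Hence

$$
\|\mu-d^{\pi^h}\|_1
\le\|\mu-c\,d^{\mathcal D^h}\|_1+\|(c-1)\,d^{\mathcal D^h}\|_1+\|d^{\mathcal D^h}-d^{\pi^h}\|_1
\le 2(1-c)+\epsilon_{\rm EST}. \tag{8}
$$

By (2) and (3), each weight in $\mathcal D^l$ is at most $e^{-\Delta/\beta}\tilde\rho(\tau^h_{\max})\le e^{-\Delta/\beta}$, and each weight in $\mathcal D^h$ is at most $e^{\delta/\beta}\tilde\rho(\tau^h_{\min})$. The weights sum to one, so

$$
1-c\le|\mathcal D^l|\,e^{-\Delta/\beta}+c\,e^{\delta/\beta}-c
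\le|\mathcal D^l|\,e^{-\Delta/\beta}+e^{\delta/\beta}-1. \tag{9}
$$

Finally, by (1), the bound $0\le r\le1$, and (5) with the competitor $\pi^h\in\Pi$,

$$
(1-\gamma)\big(V^{\pi^h}-V^{\hat\pi}\big)
\le\|d^{\pi^h}-d^{\hat\pi}\|_1
\le\|d^{\pi^h}-\mu\|_1+\|\mu-d^{\hat\pi}\|_1
\le2\|\mu-d^{\pi^h}\|_1+\epsilon_{\rm OPT}. \tag{10}
$$

Substituting (8) and then (9) into (10) gives (6). ∎

### B.2. Proof of Corollary 4.3

*Proof.* The difference $d^{\pi^h}-d^{\hat\pi}$ has total mass zero, and $|r-\tfrac12|\le\tfrac12$. By (1), the last two inequalities of (10), and (8),

$$
(1-\gamma)\big(V^{\pi^h}-V^{\hat\pi}\big)
=\big\langle d^{\pi^h}-d^{\hat\pi},\,r-\tfrac12\big\rangle
\le\tfrac12\|d^{\pi^h}-d^{\hat\pi}\|_1
\le2(1-c)+\epsilon_{\rm EST}+\tfrac12\epsilon_{\rm OPT}. \tag{11}
$$

Put $x=e^{-\Delta/\beta}|\mathcal D^l|/|\mathcal D^h|$. Each weight is at most $\tilde\rho(\tau^h_{\max})$ on $\mathcal D^h$ and at most $e^{-\Delta/\beta}\tilde\rho(\tau^h_{\max})$ on $\mathcal D^l$. Summing the weights and using $c\le1$,

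$$
1\le(1+x)\,|\mathcal D^h|\,\tilde\rho(\tau^h_{\max})=(1+x)\,c\,e^{\delta/\beta}\le(c+x)\,e^{\delta/\beta}.
$$

Thus $1-c\le x+1-e^{-\delta/\beta}$. Substituting this into (11) gives (7). ∎
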